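# The Price of Privacy in Verifier-Guided Search: Tight Bounds for Sequential Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process verifier lets a language model find a good $H$-step response without scoring exponentially many complete ones. We determine how much of this advantage survives when the response must be differentially private with respect to the verifier's training data. Our first result gives the minimax regret, up to universal constants, for verifiers that predict the best achievable reward. It holds at all compute budgets above a small polynomial and shows that private Best-of-N, applied block by block, is optimal among all search algorithms. In particular, privacy makes search exponentially hard. With an exact verifier and binary steps, $2H$ calls find the optimum, but matching the $O(H/\varepsilon)$ regret of the exponential mechanism privately takes $2^{\Omega(H)}$ calls. Polynomially many calls give regret $\Theta(H^{3/2}/\varepsilon)$ for inverse-polynomial $\delta$, and $\Theta(H^2/(\varepsilon\log H))$ for pure privacy. If injective one-way functions exist, these exponents persist when the algorithm can read the verifier's code. Our second result gives the minimax regret when the verifier's prediction target can be chosen. A soft value function at a temperature set by the privacy budget is optimal. For inverse-polynomial $\delta$, it restores regret $\Theta(H/\varepsilon)$ at polynomial cost.

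## 1 Introduction

Inference-time alignment improves a frozen language model by searching over its outputs with a learned reward model. Huang et al. [2] identified the best regret that such a search can achieve, which they call the skyline. Jain, Bhattad and Ray Chowdhury [1] observed that the selected response leaks the reward model's training data, and gave two differentially private selection rules, PrivBoN and PrivITP. Both choose among complete responses sampled from the base policy. They therefore need a good response to appear among the samples, which can take exponentially many samples in the response length. The extension to sequential methods is left open in [1].

We study the standard step-by-step method, in which a *process verifier* scores partial responses [3, 4, 5]. Every step now consults the sensitive data. Adding noise at each step is cheap, but the privacy losses compose. Running the exponential mechanism [6] over all complete responses pays for privacy once, but gives up the efficiency that the verifier was meant to provide. Since only the final response is released, one might hope that lookahead, backtracking or better accounting achieves both goals. We show that whether this is possible depends on what the verifier predicts.

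Let $C$ be the number of responses in the search tree and $N$ the number of verifier calls. Let $\Delta$ be the verifier's sensitivity and $\zeta$ its error. Put
$$B=\lceil \log C/\log N\rceil,\qquad L=\log(1/\delta).$$
Our *contributions* are as follows.

**(1) The sequential skyline** (Section 3). If the verifier predicts the best reward reachable from a prefix, the minimax $(\varepsilon,\delta)$-private regret is
$$\Theta\Big(\zeta B+\frac{\Delta\log C}{\varepsilon}\min\{B,\sqrt{BL}\}\Big).$$
The main work is the lower bound, whose privacy term holds even for verifiers that are exact on every dataset. It rests on a *lock lemma*, which forces a bounded search to pay for the sum of its mistakes while the sensitivity reflects only their maximum. We extend the bound to algorithms that read the verifier's code, and to many prompts.

**(2) The optimal verifier** (Section 4). Over a broad class of prediction targets, including maxima, means and quantiles, the best possible regret is
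$$\Theta\Big(\zeta B+\frac{\Delta\log C}{\varepsilon}\min\Big\{B,\Big\lceil \frac{L}{\log N}\Big\rceil\Big\}\Big).$$
A soft value function attains it.

For $H$ binary steps and an exact verifier, the minimax regrets have the following orders, in units of $\Delta/\varepsilon$.

| | $\delta=H^{-\Theta(1)}$ | $\delta=0$ |
|---|---|---|
| Optimal-value verifier, $\mathrm{poly}(H)$ calls | $H^{3/2}$ | $H^2/\log H$ |
| Best verifier, $\mathrm{poly}(H)$ calls | $H$ | $H^2/\log H$ |
| Unlimited calls | $H$ | $H$ |

The verifier that is ideal without privacy is thus polynomially suboptimal with it.

## 2 Preliminaries

**Verifier-guided search.** Fix a prompt. At each prefix the base policy proposes $A\ge2$ next steps, independently of the sensitive data. We condition on these proposals, so responses are the leaves $y\in[A]^H$ of a tree. Write $y\succeq s$ if $y$ extends the prefix $s$. The number of leaves, $C=A^H$, is also the coverage coefficient of the best leaf under uniform sampling. For a true reward $r^*:[A]^H\to\mathbb R$, a random response $\hat y$ has
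$$\mathrm{Reg}=\max_y r^*(y)-\mathbb E\,r^*(\hat y).$$
The case $H=1$ is Best-of-$A$ selection.

A *value rule* $\Psi$ maps finite multisets of reals to reals, and changes by at most $t$ when every element moves by at most $t$. It defines a target $V_\Psi(s)=\Psi(\{r^*(y):y\succeq s\})$. Our two main examples are the *optimal value* and the *soft value*,
$$V_{\max}(s)=\max_{y\succeq s}r^*(y),\qquad V_{\mathrm{soft}(\tau)}(s)=\tau\log\Big(A^{|s|-H}\sum_{y\succeq s}e^{r^*(y)/\tau}\Big).$$
A *verifier* trained on a dataset $D$ is a real function $\hat V_D$ on prefixes, including the leaves. Its *error* is $\|\hat V_D-V_\Psi\|_\infty$. A *search algorithm* makes at most $N$ adaptive calls to $\hat V_D$, at any prefixes it likes, and releases one leaf. Its other computation is unrestricted.

**Differential privacy.** Datasets are adjacent, $D\sim D'$, if they differ in one record. A verifier has *sensitivity* $\Delta$ if $\|\hat V_D-\hat V_{D'}\|_\infty\le\Delta$ whenever $D\sim D'$.

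**Definition 2.1.** A search algorithm is $(\varepsilon,\delta)$-DP if, for every verifier of sensitivity $\Delta$, all $D\sim D'$ and all sets $S$ of leaves,
$$\Pr_D[\hat y\in S]\le e^\varepsilon\Pr_{D'}[\hat y\in S]+\delta.$$
Its worst-case regret is the supremum over such verifiers and over pairs $(D,r^*)$ with error at most $\zeta$. The *minimax regret* $\mathrm{Reg}^*(\Psi)$ is the infimum of this quantity over $(\varepsilon,\delta)$-DP search algorithms.

Throughout, $0<\varepsilon\le1$, $0\le\delta\le(\varepsilon/64)^2$ and $N\ge(2AH)^2$. We set $L=\infty$ when $\delta=0$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**Proposition 2.2** (Standard tools [6, 7]).

1. *Softmax sampling at temperature $\sigma$ from $n$ scores of sensitivity $\Delta$ is $(2\Delta/\sigma,0)$-DP. Its expected score is within $\sigma\log n$ of the maximum.*
2. *An adaptive composition of $K$ mechanisms, each $(\varepsilon_0,0)$-DP, is both $(K\varepsilon_0,0)$-DP and $(\sqrt{2KL}\,\varepsilon_0+K\varepsilon_0(e^{\varepsilon_0}-1),\delta)$-DP.*
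3. *An $(\varepsilon,\delta)$-DP mechanism is $(k\varepsilon,\delta e^{k\varepsilon}/\varepsilon)$-DP for changes of $k$ records.*

Under our assumption on $\delta$, the additive term in part 3 is at most $1/64$ whenever $k\varepsilon\le L/2$.

## 3 BlockPrivBoN: Private Search with an Optimal-Value Verifier

The natural sequential form of PrivBoN cuts the response into the longest blocks that can be enumerated and selects one block at a time.

> **Algorithm 1: BlockPrivBoN**
> **Require:** verifier $\hat V_D$, block length $b$, noise scale $\sigma$.
> 1. Set $s\leftarrow\emptyset$.
> 2. While $|s|<H$, list the extensions $t$ of $s$ by $\min\{b,H-|s|\}$ steps. Replace $s$ by one of them, drawn with probability proportional to $e^{\hat V_D(t)/\sigma}$.
> 3. Return $s$.

**Theorem 3.1** (BlockPrivBoN privacy and regret). *Let*
$$b=\min\{H,\lfloor\log_A(N/H)\rfloor\},\qquad K=\lceil H/b\rceil,\qquad \sigma=\tfrac{2\Delta}{\varepsilon}\min\{K,\sqrt{8KL}\}.$$
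*Then $K\le4B$, and Algorithm 1 is $(\varepsilon,\delta)$-DP and makes at most $N$ calls. If $\|\hat V_D-V_{\max}\|_\infty\le\zeta$, its regret is at most $2\zeta K+\sigma\log C$.*

### 3.1 The regret skyline

Algorithm 1 never revisits a decision, and its analysis is plain composition. Our main theorem says that it cannot be improved.

**Theorem 3.2** (Sequential skyline).
$$\mathrm{Reg}^*(\max)\;\asymp\;\underbrace{\zeta B}_{\text{verifier error}}\;+\;\underbrace{\frac{\Delta\log C}{\varepsilon}}_{\text{one private selection}}\cdot\underbrace{\min\{B,\sqrt{BL}\}}_{\text{cost of limited compute}}.$$

Take $\zeta=0$. Greedy search then has zero regret with $AH$ calls. A private search needs $N\ge C^{\Omega(1/F^2)}$ calls to come within a factor $F$ of $\Delta\log C/\varepsilon$.

**Why the bound holds.** Answering $J$ selection problems about one dataset forces a mistake of some size $\Lambda$ on a constant fraction of them, and $\Lambda$ grows with $J$. We want the regret to be the sum of these mistakes. Adding the $J$ losses would multiply the sensitivity by $J$. Taking their maximum preserves the sensitivity but charges for only one mistake. We construct a reward that behaves as a maximum for sensitivity and as a sum for bounded search.

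Let $e_1(D,\cdot),\dots,e_J(D,\cdot)$ be losses on strings of a fixed length. Each takes values in $[0,\Lambda]$, has minimum $0$ and has sensitivity $\Delta$. Parse a response as $(q_1,p_1,\dots,q_J,p_J)$, ignoring leftover steps. Here $q_j$ is a *choice* for the $j$th loss and $p_j\in[A]^\lambda$ is an attempt at a *lock*. Each pair $(j,q)$ has a key $\kappa_{j,q}\in[A]^\lambda$. Let $m_j=\#\{i\le j:p_i\ne\kappa_{i,q_i}\}$ count the failed locks, and set
$$r_D(y)=-\max\Big\{\Lambda m_J,\ \max_{1\le j\le J}\big(\Lambda m_{j-1}+e_j(D,q_j)\big)\Big\}.\tag{1}$$

**Lemma 3.3** (Lock lemma). *Let $\hat V_D$ be the exact optimal value function of $r_D$.*

*(a) For all keys, $\max_y r_D(y)=0$ and $\hat V_D$ has sensitivity $\Delta$.*

*(b) Fix $D$ and a search algorithm, and draw the keys independently and uniformly. With probability at least $1-(N+1)J/A^\lambda$, the output satisfies*
$$r_D(\hat y)\le-\Lambda\cdot\#\{j:e_j(D,q_j)=\Lambda\}.$$

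After a good choice, the verifier reveals the key one symbol at a time. After a mistake, the value has already dropped by $\Lambda$, and failing the lock does not lower it further. The verifier is still exact, but it says nothing about the key. The search therefore fails the lock, and its next mistake costs a further $\Lambda$.

### 3.2 Access to the verifier's code

The obstruction is not an artifact of black-box access.

**Theorem 3.4** (Computational hardness). *Assume that injective one-way functions exist. Fix $\alpha\in(0,1)$, $A=2$, $\Delta=\varepsilon=1$ and $\delta\in\{0,64^{-2}\}$. There is a polynomial-time training algorithm that maps a secret seed and a dataset $D$ of size $\mathrm{poly}(H)$ to a circuit, with the following properties.*

*(a) For every seed, the circuit computes the exact optimal value function of a reward $r_D$, with sensitivity $1$.*

*(b) Consider any polynomial-time algorithm that reads the circuit and is $(1,\delta)$-DP for every seed. Its worst-case regret is $\Omega(H^{3/2-\alpha})$ if $\delta>0$, and $\Omega(H^{2-\alpha})$ if $\delta=0$.*

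On these circuits, non-private polynomial-time search has regret $0$, and the exponential mechanism has regret $O(H)$.

### 3.3 Multi-query deployment

**Corollary 3.5** (Many prompts). *Suppose one optimal-value verifier serves $T$ prompts, with $N$ calls on each prompt's tree, and the whole transcript must be $(\varepsilon,\delta)$-DP. The minimax average regret is*
$$\Theta\Big(\zeta B+\frac{\Delta\log C}{\varepsilon}\min\{TB,\sqrt{TBL}\}\Big).$$

Each response therefore uses as much budget as $B$ separate selections. Ex-post accounting, as used in [1], can help on favorable instances but cannot improve this worst-case rate. Proofs for this section are in Appendix B.

## 4 PrivWalk: Private Search with a Soft Verifier

A designer can also choose what the verifier is trained to predict. We first bound what any choice can achieve.

**Theorem 4.1** (Skyline for all value rules). *For every value rule $\Psi$,*
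$$\mathrm{Reg}^*(\Psi)\gtrsim\zeta B+\frac{\Delta\log C}{\varepsilon}\min\Big\{B,\Big\lceil\frac L{\log N}\Big\rceil\Big\}.\tag{2}$$

**Algorithm.** With an accurate soft verifier, a backtracking walk [10, 5] approximately samples from the exponential mechanism on the leaves. Privacy must also hold on datasets where the verifier is inaccurate, and there the walk can become trapped. We therefore release a leaf only if fresh walks from it return to the root.

Assume $N\ge(8AH)^{16}$ and $L\le\log C$. Set
$$\nu=N^{1/16},\qquad R=\Big\lceil\frac{2\log(6/\delta)}{\log\nu}\Big\rceil,\qquad\tau=\max\Big\{\frac{14R\Delta}\varepsilon,\frac\zeta{\log\nu}\Big\}.$$
Let $\theta_s=\nu^{-6}$ at leaves and $\theta_s=\nu^{-10}$ at other prefixes.

A *step* from $s$ proposes a uniformly random child with probability $1/3$, proposes the parent with probability $1/3$, and halts with probability $\theta_s/3$. A proposed node $t$, if it exists, is accepted with probability $\min\{1,e^{(\hat V_D(t)-\hat V_D(s))/\tau}\}$. In all other cases the walk stays at $s$.

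> **Algorithm 2: PrivWalk**
> 1. **Phase 1 (search).** Walk from the root until halting, at a node $y$.
> 2. **Phase 2 (return tests).** Repeat $R$ times: draw $G\ge0$ with $\Pr[G=i]=\nu^{-1}(1-\nu^{-1})^i$, and run $G$ independent walks from $y$, each until it halts or reaches the root. The test passes if all of them reach the root.
> 3. If $y$ is a leaf and all tests pass, return $y$.
> 4. **Fallback.** Otherwise, or as soon as the two phases would exceed $N/2$ calls, run Algorithm 1 with $b=1$ and $\sigma=4H\Delta/\varepsilon$.

**Theorem 4.2** (PrivWalk privacy). *Algorithm 2 makes at most $N$ calls and is $(\varepsilon,\delta)$-DP for every verifier of sensitivity $\Delta$.*

**Theorem 4.3** (Soft verifiers are optimal). *Let $N\ge(8AH)^{16}$. For a suitable temperature*
$$\tau\asymp\frac\zeta{\log N}+\frac\Delta\varepsilon\min\Big\{B,\Big\lceil\frac L{\log N}\Big\rceil\Big\},$$
*$\mathrm{Reg}^*(\mathrm{soft}(\tau))$ matches (2) up to a universal constant. Algorithm 2 attains the bound when $L\le\log C$, and Algorithm 1 attains it otherwise.*

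**When privacy is free.** Without privacy, the best regret is $\Theta(\zeta B)$. Suppose $L\le\log N\le\log C$. With a soft verifier, privacy costs only a constant factor exactly when
$$\varepsilon\gtrsim\frac{\Delta\log N}{\zeta}.$$
This is a sequential counterpart of the threshold in [1], and it is necessary as well as sufficient. At a given compute budget it does not depend on the response length. With an optimal-value verifier, the threshold is larger by the factor $\min\{B,\sqrt{BL}\}$. Proofs for this section are in Appendix C.

**Remark 4.4** (Scope). We measure verifier error uniformly over prefixes, whereas [1, 2] use mean-squared error on complete responses. Only the response is released, so running time is not protected. The lower bounds are worst-case statements, and we have not optimized the exponent $16$.

**Conclusion.** Under differential privacy, exact knowledge of the best achievable reward is not enough for efficient, optimal search. With such a verifier, the loss from composing across blocks is unavoidable. A soft verifier removes this loss for inverse-polynomial $\delta$, and no value rule removes it for $\delta=0$. Average-case verifier error and verifiers that score arbitrary partial assignments remain open.

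## References

[1] I. Jain, N. Bhattad, S. Ray Chowdhury. Privacy without regret: Differentially private inference-time alignment. arXiv:2608.26324, 2026.

[2] A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, D. J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

[3] H. Lightman et al. Let's verify step by step. ICLR, 2024.

[4] S. Mudgal et al. Controlled decoding from language models. ICML, 2024.

[5] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[6] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[7] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[8] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

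[9] E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.

[10] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

[11] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

[12] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[13] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.

[14] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[15] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

[16] S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS, 2019.

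[17] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[18] J. Seeman, M. Reimherr, A. Slavković. Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. arXiv:2204.01132.

[19] R. Lyons, Y. Peres. *Probability on Trees and Networks*. 2016.

## Appendix A. Related work

*Guided decoding.* Blockwise Best-of-N appears in Mudgal et al. [4], and Algorithm 1 combines it with PrivBoN [1]. Rohatgi et al. [5] adapt the walk of Sinclair and Jerrum [10] to inaccurate soft verifiers, without privacy. Phase 1 of Algorithm 2 is a Metropolis variant of that walk. Combination locks are a standard way to prove lower bounds for inexact value functions, as in Du et al. [14], and our $\zeta B$ bound is of that kind. Lemma 3.3 differs in that the verifier is exact and non-private search is easy.

*Private selection.* Steinke [8] descends a binary tree using noisy subtree optima. The error is $O(\log^{3/2}C)$ under concentrated privacy and $O(\log^2C)$ under pure privacy, and Theorem 3.1 is a blockwise version of this. Leeman and Manurangsi [9] improve the first bound to $\tilde O(\log C)$ by optimizing over random subsets of the candidates. Theorem 3.2 shows that neither exponent can be improved with polynomially many subtree optima. Lemma B.1 is a variant of the bounds of Steinke and Ullman [11, 12]. It uses their group-privacy reduction, together with Hadamard queries as in Dwork and Yekhanin [13].

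*Computation and privacy.* Dwork et al. [15] prove cryptographic hardness for private data release, and Neel et al. [16] give a barrier for oracle-efficient private algorithms. Seeman et al. [18] study the privacy cost of imperfect Markov chain sampling. Our return test follows the propose-test-release idea of Dwork and Lei [17], and its analysis uses classical network identities [19].

## Appendix B. Proofs for optimal-value verifiers

### B.1 Proof of Theorem 3.1

Since $N/H\ge\sqrt N\ge A$, either $b=H$ or $b\ge\frac14\log_AN$. Hence $K\le4B$, and there are at most $HA^b\le N$ calls.

Each block is $(\varepsilon_0,0)$-DP, with $\varepsilon_0=\varepsilon/K$ or $\varepsilon_0=\varepsilon/\sqrt{8KL}$. In the first case, basic composition applies. In the second, Proposition 2.2(2) gives a privacy parameter of at most $\varepsilon/2+\varepsilon^2/(4L)\le\varepsilon$.

For the regret, let $V$ be any function that equals $r^*$ on leaves and satisfies $V(s)\le\max_aV(sa)$. Suppose $\|\hat V_D-V\|_\infty\le\zeta$. By Proposition 2.2(1), a block of length $b'$ lowers the expectation of $V$ by at most $2\zeta+\sigma b'\log A$. Summing over blocks gives, for any $b$ and $\sigma$,
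$$\mathbb E\,r^*(\hat y)\ge V(\emptyset)-2\zeta\lceil H/b\rceil-\sigma\log C.\tag{3}$$
Take $V=V_{\max}$. ∎

### B.2 Many selections from one dataset

**Lemma B.1.** *Let $n\ge1$, and let $J$ be $1$ or a power of two that is at least $32$. There exist*

- *a number $\Lambda\gtrsim\frac{\Delta n}\varepsilon\min\{J,\sqrt{JL}\}$,*
- *losses $e_j(D,\cdot):\{\pm1\}^n\to[0,\Lambda]$ for $j\in[J]$, each with minimum $0$ and sensitivity $\Delta$, and*
- *a distribution over datasets,*

*such that every $(\varepsilon,\delta)$-DP mechanism with output $\mathbf q=(q_1,\dots,q_J)$ satisfies*
$$\mathbb E\,\#\{j:e_j(D,q_j)=\Lambda\}\ge J/300.$$

*Proof.* **Step 1: Construction.** If $J=1$, put $d=1$ and $k=\lfloor1/\varepsilon\rfloor$. Otherwise, let $d$ be the largest power of two not exceeding $\min\{J,16L\}$, and put $k=\lfloor d/(32\varepsilon)\rfloor$. In this case $d\ge32$, because $L>8$. In both cases $k\ge d/(64\varepsilon)$ and $k\varepsilon\le L/2$.

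Let $h=J/d$. Let $O$ be the normalized Hadamard matrix of order $h$, which is orthogonal with entries $\pm1/\sqrt h$.

A dataset consists of groups indexed by $(u,i)\in[n]\times[h]$. Each group holds $k$ records in $\{\pm1\}^d$. Let $Z^u$ be the $h\times d$ matrix whose $i$th row is the mean of group $(u,i)$. List the entries of $OZ^u$ as $U_1^u,\dots,U_J^u$. Define
$$X_j(q)=\sum_{u=1}^n\max\{0,-q^uU_j^u\},\qquad e_j(D,q)=\frac{\Delta k\sqrt h}2\min\{X_j(q),\,0.06n\}.$$
Matching the signs of the $U_j^u$ gives loss $0$. One record affects a single $u$ and changes $U_j^u$ by at most $2/(k\sqrt h)$, so $e_j$ has sensitivity $\Delta$. The cap is $\Lambda=0.03\Delta nk\sqrt h\gtrsim\Delta n\sqrt{Jd}/\varepsilon$, as required.

Fill each group with $k$ copies of an independent uniform vector. By Proposition 2.2(3), the mechanism is $(k\varepsilon,1/64)$-DP for changes of one group. We claim that
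$$\frac1J\sum_j\mathbb E X_j(q_j)\ge0.12n.\tag{4}$$
For $J=1$, the probability $p$ of a wrong sign in a given coordinate satisfies $1-p\le ep+1/64$. Thus $p>1/4$ and (4) holds. Now let $J\ge32$.

**Step 2: The output reveals little about each group.** Fix a group and let $z$ be its vector. Put $M=\mathbb E[z\mid\mathbf q]$ and
$$S=\langle M,z\rangle-\tfrac12\|M\|^2\le d/2.$$
Let $P$ be the joint law of $(z,\mathbf q)$ and $Q$ the product of its marginals. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E_Qe^S\le1$.

Resampling the group gives $P(E)\le e^{k\varepsilon}Q(E)+1/64$ for every event $E$. So $P_1=\min\{P,e^{k\varepsilon}Q\}$ has mass $1-\delta_0$ with $\delta_0\le1/64$. Use $S\le k\varepsilon-1+e^{S-k\varepsilon}$ under $P_1$, and $S\le d/2$ under $P-P_1$. This gives
$$\tfrac12\mathbb E\|M\|^2=\mathbb E_PS\le(k\varepsilon-1)(1-\delta_0)+1+\tfrac{\delta_0d}2\le k\varepsilon+\delta_0\big(1+\tfrac d2\big).$$
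Hence $\mathbb E\|M\|^2\le d/16+3d/64\le d/9$.

**Step 3: Many mistakes.** For each $u$, orthogonality and Cauchy–Schwarz give
$$\sum_j\mathbb E[q_j^uU_j^u]\le\sqrt J\,\Big(\mathbb E\big\|\mathbb E[Z^u\mid\mathbf q]\big\|_F^2\Big)^{1/2}\le\sqrt{J\cdot hd/9}=J/3.$$
Each $U_j^u$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, $\mathbb E|U_j^u|\ge1/\sqrt3$. Since $\max\{0,-x\}=(|x|-x)/2$ and $(1/\sqrt3-1/3)/2>0.12$, this proves (4).

In both cases, let $X=X_j(q_j)$ for a uniform index $j$. Then $\mathbb EX^2\le n^2$, and (4) yields
$$0.06n\le\mathbb E\big[X\mathbf 1\{X\ge0.06n\}\big]\le n\sqrt{\Pr[X\ge0.06n]}.$$
The probability is therefore at least $0.0036>1/300$. ∎

### B.3 Proof of Lemma 3.3

**(a)** Choices of loss $0$ followed by the correct keys give reward $0$, and no reward is positive. The counts $m_j$ do not depend on $D$, so each term in (1) has sensitivity $\Delta$. Maxima preserve this bound.

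**(b)** Consider a prefix $s$ that contains exactly $j$ complete choice–lock pairs. Put $M_0=0$ and
$$M_j=\max\Big\{\Lambda m_j,\ \max_{1\le i\le j}\big(\Lambda m_{i-1}+e_i(D,q_i)\big)\Big\}.$$
An optimal completion finishes the current segment as well as possible. It then uses only correct keys and choices of loss $0$. Therefore
$$-\hat V_D(s)=\max\{M_j,\ \Lambda m_j+\xi(s)\},\tag{5}$$
where $\xi(s)$ is given by three cases.

- If $j=J$, then $\xi(s)=0$.
- If the rest of $s$ is a prefix $u$ of a choice, possibly empty or complete, then $\xi(s)=\min_{q\succeq u}e_{j+1}(D,q)$.
- If the rest of $s$ is a choice $q$ followed by an incomplete lock attempt $u$, then
$$\xi(s)=\max\big\{e_{j+1}(D,q),\ \Lambda\mathbf 1\{u\not\preceq\kappa_{j+1,q}\}\big\}.$$

Call $\kappa_{j,q}$ *hidden* if $e_j(D,q)=\Lambda$. For a hidden key, the third case gives $\xi(s)=\Lambda$ whatever $u$ is. So (5) depends on hidden keys only through equality tests against completed attempts.

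Fix the algorithm's coins and all keys that are not hidden. Run the algorithm against (5), but count every completed attempt at a hidden key as failed. This run does not depend on the hidden keys. Its queries and its output contain at most $(N+1)J$ completed attempts at hidden keys, and each is correct with probability $A^{-\lambda}$.

If none is correct, the real run is identical to this one. Every mistake in the output is then followed by a failed lock, and $r_D(\hat y)\le-\Lambda m_J$ gives the claim. ∎

### B.4 Proof of Theorem 3.2

The upper bound is Theorem 3.1. Appendix C.1 shows, using only Lemma B.1 and a counting argument, that every value rule has minimax regret $\gtrsim\zeta B+\Delta\log C/\varepsilon$. It remains to prove the privacy term when $B>512$.

Put $\lambda=\lceil3\log_AN\rceil$, so that $N^3\le A^\lambda\le N^4$. Let $J$ be the largest power of two not exceeding $H/(2\lambda)$, and let $n=\lfloor\log_2A^\lambda\rfloor\ge\log N$. Then
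$$J\ge\frac{\log C}{16\log N}\ge\max\{32,\,B/32\},\qquad Jn\ge\frac{\log C}{16}.$$
Take the losses of Lemma B.1 and compose them with a surjection $[A]^\lambda\to\{\pm1\}^n$. Form the reward (1), set $r^*=r_D$, and use its exact optimal value function as the verifier.

Draw $D$ as in Lemma B.1, and draw the keys independently of $D$. By Lemma 3.3(a), the choices in the output are $(\varepsilon,\delta)$-DP for each setting of the keys. They remain so when the keys are random. Lemma B.1 therefore gives at least $J/300$ mistakes in expectation.

Since $N\ge H^2$ and $H\ge B>512$, the failure probability in Lemma 3.3(b) is at most $2/N\le1/600$. Hence
$$\mathbb E\,\mathrm{Reg}\ge\Lambda\Big(\frac J{300}-\frac J{600}\Big)\gtrsim\frac{\Delta Jn}\varepsilon\min\{J,\sqrt{JL}\}\gtrsim\frac{\Delta\log C}\varepsilon\min\{B,\sqrt{BL}\}.$$
Some dataset and some keys attain this average. ∎

### B.5 Proof of Theorem 3.4

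Use (1) with one-bit choices and $\lambda=\lceil H^{\alpha/2}\rceil$. Let $J\asymp H^{1-\alpha/2}$ be the largest power of two not exceeding $H/(\lambda+1)$. Take the losses of Lemma B.1 with $n=1$. Round their cap down to a rational number within a factor of two, which preserves that lemma's conclusion. The seed consists of the $2J$ keys.

Let $F$ be an injective one-way function on $\lambda$ bits. The circuit stores the $2J$ loss values, the keys that are not hidden, and $F(\kappa)$ for each hidden key $\kappa$. It evaluates (5), using $F$ for equality tests against hidden keys. By injectivity it computes $\hat V_D$ exactly, which proves (a).

Suppose a polynomial-time algorithm outputs a response that opens a hidden lock with probability at least $1/600$, for random $D$ and keys. Given a challenge $F(\kappa)$, sample $D$ and assign the challenge to a uniformly random pair $(j,q)$. Give up if that pair's key is not hidden. Otherwise sample the other keys, build the circuit and run the algorithm. This inverts $F$ with probability at least $1/(1200J)$, which is impossible for large $H$.

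The calculation in B.4 now gives regret at least $\Lambda J/600$. This is $\Omega(J^{3/2})$ for $\delta>0$ and $\Omega(J^2)$ for $\delta=0$. ∎

### B.6 Proof of Corollary 3.5

For the upper bound, replace $K$ by $TK$ in the choice of $\sigma$.

For the privacy term of the lower bound, let $T'$ be the largest power of two not exceeding $T$.

- If $B>512$, apply Lemma B.1 with $T'J$ losses. Place $J$ of them in each of $T'$ trees, as in B.4, with independent keys. Apply Lemma 3.3(b) to each tree.
- If $B\le512$ and $T\ge32$, use $T'$ losses with $n=\lfloor\log_2C\rfloor$. Give each of $T'$ trees one negated loss as its reward, with no lock.
- If $B\le512$ and $T<32$, the bound for one prompt suffices.

In each case the average regret has the stated order. The term $\zeta B$ follows by placing an independent copy of the instance from C.1 in each tree. ∎

## Appendix C. Proofs for general and soft verifiers

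### C.1 Proof of Theorem 4.1

It suffices to bound each term separately.

**Step 1: Bounds that hold for every $N$.** Apply Lemma B.1 with $J=1$ and $n=\lfloor\log_2C\rfloor$. Set $r^*=-e_1(D,\cdot)$, through a surjection from the leaves onto $\{\pm1\}^n$. Its exact $\Psi$-value has sensitivity $\Delta$, so $\mathrm{Reg}^*(\Psi)\gtrsim\Delta\log C/\varepsilon$.

Next, let $r^*(y)=\zeta\mathbf 1\{y_1=a\}$ for a uniform $a\in[A]$. Let the verifier be the $\Psi$-value of the zero reward. It has error at most $\zeta$ and does not depend on $a$, so the regret is at least $\zeta/2$.

These bounds prove the theorem for $B\le512$. Assume from now on that $B>512$.

**Step 2: A verifier that hides the keys.** Let $\lambda=\lceil3\log_AN\rceil$ and $J=\lfloor H/\lambda\rfloor\ge\log C/(8\log N)$. Parse a response as $J$ lock attempts. For independent uniform keys $\kappa_j$ and a number $\Lambda$ to be chosen, put
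$$r^*(y)=-\Lambda\,\#\{j:p_j\ne\kappa_j\}.$$
Let $V^1=V_\Psi$. Define $V^0$ in the same way, except that if $s$ ends strictly inside a lock, that lock counts as failed in every completion of $s$. Then $\|V^1-V^0\|_\infty\le\Lambda$. Because $\Psi$ sees only a multiset, $V^0(s)$ depends only on $|s|$ and the number of completed locks that $s$ fails.

Say that a search *succeeds* if its output opens at least $J/2$ locks. We claim that a search using $V^0$ succeeds with probability at most $N^{-J/2}$.

Fix the coins, a set $I$ of $\lceil J/2\rceil$ locks, and the keys outside $I$. Count the output as one more query. If the output opens every lock in $I$, let $t_j\le N+1$ be the first query that opens lock $j\in I$. These times determine the keys in $I$: replay the run, treating lock $j$ as failed before time $t_j$ and reading its key from query $t_j$. So at most $(N+1)^{|I|}$ key tuples lead to this event. A union bound over $I$ gives
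$$\Pr[\text{success}]\le2^J\Big(\frac{N+1}{N^3}\Big)^{J/2}\le N^{-J/2}.$$

**Step 3: Verifier error.** Take $\Lambda=\zeta$ and use $V^0$ on every dataset. The regret is at least $\zeta J/4\gtrsim\zeta B$.

**Step 4: Privacy.** Let $k=\lfloor\varepsilon^{-1}\min\{L/2,\,J\log N/4\}\rfloor\ge1$ and $\Lambda=k\Delta$. For $D\in\{0,1\}^k$ with mean $\bar D$, set
$$\hat V_D=V^0+\bar D\,(V^1-V^0).$$
This verifier has sensitivity $\Delta$ and is exact on the all-ones dataset. Apply Proposition 2.2(3) for each setting of the keys, and average. The success probability on the all-ones dataset is at most $N^{J/4}N^{-J/2}+1/64\le1/2$. The regret there is at least
$$\frac{\Lambda J}4\gtrsim\frac{\Delta\log C}\varepsilon\cdot\frac{\min\{L,\log C\}}{\log N}.$$
Together with Step 1, this proves (2). ∎

### C.2 The law of the walk

In the setting of Algorithm 2, we have $\nu\ge8AH\ge16$ and $L\le\log C\le\nu/8$. It follows that $R\le\nu$.

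Write $t^-$ for the parent of $t$, and define
$$w(s)=A^{-|s|}e^{\hat V_D(s)/\tau},\qquad c(t)=\min\{w(t),\,w(t^-)/A\},\qquad k(s)=\theta_sw(s).$$
The walk moves from $t^-$ to $t$ with probability $c(t)/(3w(t^-))$, and back with probability $c(t)/(3w(t))$. It halts at $s$ with probability $k(s)/(3w(s))$. Working upward from the leaves, define
$$g(s)=k(s)+\sum_{t:\,t^-=s}f(t),\qquad f(t)=\frac{c(t)g(t)}{c(t)+g(t)}.$$
Finally, put
$$a(s)=\sum_{\emptyset\ne t\preceq s}\log\Big(1+\frac{g(t)}{c(t)}\Big),\qquad\phi(s)=e^{-a(s)}.$$

**Lemma C.1.** *Ignore the limit on calls. A walk from $s$ reaches the root before halting with probability $\phi(s)$. The halting node of Phase 1 has a law $\mu$ that satisfies*
$$\mu(s)=\frac{k(s)\phi(s)}{g(\emptyset)},\qquad\mu(\{s:s\succeq t\})=\frac{\phi(t^-)f(t)}{g(\emptyset)}\quad(t\ne\emptyset).\tag{6}$$
*One return test at $s$ passes with probability*
$$\psi(s)=\frac1{1+(\nu-1)(1-\phi(s))}.$$
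*The two phases exceed $N/2$ calls with probability at most $e^{-\nu}\le\delta/6$.*

*Proof.* We show by induction from the leaves that a walk from $t$ reaches $t^-$ with probability $c(t)/(c(t)+g(t))$. At $t$, moving up has weight $c(t)$ and halting has weight $k(t)$. By induction, entering a child $u$ and never returning has weight $f(u)$. Every other move leads back to $t$. This proves the claim, and multiplying along the path gives $\phi$.

Let $\Gamma(s,t)$ be the expected number of visits to $t$ from $s$. Reversibility gives
$$w(\emptyset)\Gamma(\emptyset,s)=w(s)\Gamma(s,\emptyset)=w(s)\phi(s)\Gamma(\emptyset,\emptyset).$$
Hence $\mu(s)=\Gamma(\emptyset,s)\theta_s/3$ is proportional to $k(s)\phi(s)$. Since $\phi(t)g(t)=\phi(t^-)f(t)$, induction gives $\sum_{u\succeq s}k(u)\phi(u)=\phi(s)g(s)$. This proves (6). The formula for $\psi$ is the geometric sum $\mathbb E\,\phi^G$.

Every step halts with probability at least $p=\nu^{-10}/3$. A geometric sum of independent geometric variables is geometric. So the length of Phase 1, and that of each test, is stochastically dominated by a geometric variable with parameter $p/\nu$. Each length exceeds $\lceil\nu^{13}\rceil$ with probability at most $e^{-\nu^2/3}$. Except with probability $2\nu e^{-\nu^2/3}\le e^{-\nu}$, there are therefore at most $4\nu^{14}+1\le N/2$ calls. Finally, $e^{-\nu}\le\delta/6$ because $L\le\nu/8$. ∎

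### C.3 Proof of Theorem 4.2

Fix $D\sim D'$, and use primes for quantities under $D'$. Let $\gamma=\Delta/\tau\le\varepsilon/(14R)$. Call a nonnegative quantity $x$ *$j$-stable* if $e^{-j\gamma}x\le x'\le e^{j\gamma}x$. Sums preserve $j$-stability, as do increasing concave functions that vanish at zero.

**Step 1: Stable quantities.** The values $w$, $c$ and $k$ are $1$-stable. The values $g$ and $f$ are increasing and homogeneous of degree one in $(c,k)$, so they are also $1$-stable, whatever the depth of the tree.

Thus $g/c$, $a$ and $1-\phi=1-e^{-a}$ are $2$-stable. The odds $(1-\psi)/\psi=(\nu-1)(1-\phi)$ are $2$-stable, and so are both $\psi$ and $1-\psi$. It follows that $\psi^R$ is $2R$-stable. Also $1-\psi^R$ is $2$-stable, because it is an increasing concave function of $1-\psi$ that vanishes at zero.

**Step 2: Near and far nodes.** Call $s$ *near* if $a(s)\le1$ under $D$, and *far* otherwise. We use this one partition for both datasets.

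At a near node, $|a-a'|\le e^{2\gamma}-1\le3\gamma$. So $\phi(s)$ is $3$-stable, and $\mu(s)$ is $5$-stable by (6).

Since $a$ increases along paths, the far nodes form disjoint subtrees whose roots have near parents. By the second identity in (6), their total probability is also $5$-stable.

At a far node, both $a$ and $a'$ exceed $e^{-1/7}>\log2$. Under either dataset we therefore have $\psi\le2/\nu\le\nu^{-1/2}$. All $R$ tests pass there with probability at most $\delta/6$.

**Step 3: Conclusion.** Let $\perp$ denote passing to the fallback. Consider an idealized run that has no limit on calls and outputs $\perp$ whenever Phase 1 halts at a far node. By Steps 1 and 2, the probability of each of its outputs, including $\perp$, is $(5+2R)$-stable. Moreover, $(5+2R)\gamma\le\varepsilon/2$.

Under each dataset, the real and idealized outputs are within total variation distance $\delta/6+\delta/6$. The real output therefore satisfies the privacy inequality with parameter $\varepsilon/2$ and additive term $(1+e^{1/2})\delta/3\le\delta$.

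The fallback is $(\varepsilon/2,0)$-DP and makes $AH\le N/2$ calls. Basic composition completes the proof. ∎

### C.4 Proof of Theorem 4.3

Let $V=V_{\mathrm{soft}(\tau)}$. It meets the hypotheses of (3), and $V(\emptyset)\ge\max r^*-\tau\log C$. If $L>\log C$, the minimum in (2) equals $B$. Inequality (3), with the parameters of Theorem 3.1, then gives the result.

Now let $L\le\log C$. Put $W(s)=A^{-|s|}e^{V(s)/\tau}$. At an internal node, $W(s)$ is the sum of $W$ over the children of $s$. Since $\zeta/\tau\le\log\nu$, we have $W/\nu\le w\le\nu W$. Hence
$$c(t)\ge\frac{W(t)}{\nu A},\qquad g(t)\le\sum_{u\succeq t}k(u)\le\nu W(t)\big(\nu^{-6}+H\nu^{-10}\big)\le2\nu^{-5}W(t).$$
It follows that $a\le2AH\nu^{-4}\le\nu^{-3}/4$ at every node. In particular $\phi\ge1/2$, so
$$g(\emptyset)=\sum_sk(s)\phi(s)\ge\tfrac12\sum_{y\text{ a leaf}}k(y)\ge\tfrac12\nu^{-7}W(\emptyset).$$

**Accepted leaves.** Let $\hat\pi(y)\propto e^{\hat V_D(y)/\tau}$ be the softmax distribution on the leaves. By (6) and the last display, $\mu(y)\le2\hat\pi(y)$. Every leaf has nonnegative regret. By Proposition 2.2(1), accepted leaves therefore contribute at most $2(\tau\log C+2\zeta)$.

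**Fallback.** The fallback is used in three cases.

- Phase 1 halts at an internal node. These nodes have total $k$-weight at most $H\nu^{-9}W(\emptyset)$, so the probability is at most $2H\nu^{-2}$.
- A test fails. The probability is at most $R\nu\max_sa(s)\le1/(4\nu)$.
- The limit on calls is reached. The probability is at most $e^{-\nu}$.

The total is at most $1/\nu\le1/H$. By (3), the fallback has regret at most $\tau\log C+2\zeta H+4H\Delta\log C/\varepsilon$.

Adding the two contributions gives
$$\mathrm{Reg}\le3\tau\log C+6\zeta+\frac{4\Delta\log C}\varepsilon\lesssim\zeta B+\frac{\Delta\log C}\varepsilon\Big\lceil\frac L{\log N}\Big\rceil,$$
where we used $R\asymp\lceil L/\log N\rceil$. Since $\lceil L/\log N\rceil\le B$ in this case, the bound matches (2). ∎
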